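\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\ol}{\overline}
\newcommand{\uh}{u_{\mathrm{HM}}}
\newcommand{\qh}{q_{\mathrm{HM}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{On the maximal solutions of the Korteweg--de Vries equation with data vanishing on a half-line, and the Tracy--Widom law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\uh$ be the self-similar solution of the Korteweg--de Vries equation $u_t-6uu_x+u_{xxx}=0$ which is built from the Hastings--McLeod solution of Painlev\'e II. Its tau function is the GOE Tracy--Widom distribution, and it is known to describe generic decaying solutions as $t\to+\infty$ in the region $|x|\le Ct^{1/3}$.

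We prove that it is also an exact upper bound. If a real initial datum in $H^{-1}(\R)$ vanishes for $x>0$, then $u\le\uh$ on the whole line for every $t>0$. The size and the sign of the datum are arbitrary, and solitons are allowed.
Second, for the defocusing modified equation with real $L^2$ data vanishing for $x>0$, the rescaled Hastings--McLeod solution bounds the modulus of the solution.
Third, for $c\ge0$, every smooth decaying solution of $u_t+cu_x-6uu_x+u_{xxx}=0$ on the half-line $x>0$ which starts from rest satisfies $u<c/6+2/x^2$, whatever its boundary values are.
None of these three bounds can be lowered.
\end{abstract}

\tableofcontents

\section{Introduction}

For $c\ge0$, consider real solutions of the Korteweg--de Vries (KdV) and the defocusing modified Korteweg--de Vries (MKdV) equations
\begin{subequations}
\begin{align}
&u_t+cu_x-6uu_x+u_{xxx}=0,\label{KdV}\\
&q_t+cq_x-6q^2q_x+q_{xxx}=0.\label{MKdV}
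\end{align}
\end{subequations}
If $q$ solves \eqref{MKdV}, then both $q^2-q_x$ and $q^2+q_x$ solve \eqref{KdV}. On the whole line $c$ is removed by a change of frame, so it matters only in the presence of a boundary.

Let $p$ be the Hastings--McLeod solution of the Painlev\'e II equation,
\begin{equation}\label{PII}
p''=sp+2p^3,\qquad p(s)\sim\Ai(s)\ \mbox{ as } s\to+\infty,
\end{equation}
and put $U=p^2-p'$. For $t>0$ define
\[
\uh(x,t)=\frac{1}{(3t)^{2/3}}\,U\Big(\frac{x}{(3t)^{1/3}}\Big),\qquad
\qh(x,t)=\frac{1}{(3t)^{1/3}}\,p\Big(\frac{x}{(3t)^{1/3}}\Big).
\]
These functions solve \eqref{KdV} and \eqref{MKdV} with $c=0$. To a solution $u$ which decays at $+\infty$ we attach its tau function
\[
F[u](x,t)=\exp\Big[-\frac12\int_x^{+\infty}(z-x)\,u(z,t)\,\d z\Big].
\]
Let $F_1$ and $F_2$ be the Tracy--Widom distributions for the GOE and the GUE.

\begin{thrm}[Tracy, Widom \cite{TW}; Ferrari, Spohn \cite{FS}]\label{thTW}
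The operator $A_s$ with kernel $\Ai(s+y+z)$ on $L^2(0,\infty)$ has norm less than $1$ for every real $s$, and
\[
F_1(s)=\det(1-A_s)=F[\uh](s,\tfrac13),\qquad
F_2(s)=\exp\Big[-\int_s^{+\infty}(z-s)\,p^2(z)\,\d z\Big].
\]
\end{thrm}

Thus $F_1$ is a KdV tau function; see also \cite{QR}. Starting from a formula of Baik and Bothner \cite{BB}, Minakov \cite{Mi} wrote the limit law of the largest real eigenvalue of a real Ginibre matrix as $F[u]$ for another KdV solution. He proposed to study that law by following the flow to large times, where $\uh$ appears in the region $|x|\le Ct^{1/3}$ \cite{AS,DVZ}. This places different edge laws inside one family of solutions, and leads to the question: \emph{which property singles out the Tracy--Widom solution $\uh$ at finite times?}

Our answer is that $\uh$ is the upper envelope of all solutions issued from the left half-line. The same method gives the upper envelope of all waves that a boundary can send into a half-line at rest. By a \emph{solution from rest} we mean a solution for $x\ge0$, $0\le t\le t_*$, which vanishes at $t=0$ and belongs to $C^\infty([0,t_*];H^m(0,\infty))$ for every $m$. Nothing is prescribed at $x=0$, and $t_*$ is arbitrary. For the existence theory with given $u(0,t)$ see \cite{BW,BSZ}.

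\begin{thrm}\label{main}
In (a), (b), (c) let $c=0$.
\begin{enumerate}[(a)]
\item Let $u$ solve \eqref{KdV} on the line, with a real Schwartz datum $u_0$ which vanishes for $x>0$. Let $-\kappa^2\le0$ be the bottom of the spectrum of $-\partial_x^2+u_0$. Then
\[
-2\kappa^2-\uh(x,t)<u(x,t)<\uh(x,t),\qquad x\in\R,\ t>0.
\]
For every real $u_0\in H^{-1}(\R)$ supported in $(-\infty,0]$ and every $t>0$, we have $u(\cdot,t)\le\uh(\cdot,t)$ in the sense of distributions.

\item Let $q$ solve \eqref{MKdV} on the line, with a real Schwartz datum which vanishes for $x>0$. Then
\[
|q|<\qh,\qquad q^2+|q_x|<\uh,\qquad x\in\R,\ t>0.
\]
For real $L^2$ data which vanish for $x>0$ and every $t>0$, we have $|q|\le\qh$ for almost all $x$.

\item There are solutions $q_n$ of \eqref{MKdV} with data in $C_c^\infty(-\infty,0)$ such that $q_n\to\qh$ and $q_n^2-\partial_xq_n\to\uh$ at every point $x\in\R$, $t>0$.

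\item Let $c\ge0$ and $a=\sqrt{c/6}$. All solutions from rest of \eqref{KdV} and \eqref{MKdV} satisfy
\[
u(x,t)<\frac c6+\frac2{x^2},\qquad |q(x,t)|<a+\frac1{x(1+ax)},\qquad x>0,\ 0<t\le t_*.
\]
Moreover, with $z=\sqrt{x^3/(12t)}$,
\[
u(x,t)\le\frac c6+\frac2{x^2}\,(1+2z+2z^2+z^3)\,\e^{-4z/3}.
\]

\item For every $c\ge0$ there are solutions from rest $u_n$ of \eqref{KdV} and times $t_n$ such that $u_n(\cdot,t_n)\to c/6+2/x^2$ in $L^2_{loc}(0,\infty)$. For $c=0$ the bound $1/x$ for \eqref{MKdV} is approached in the same way.
\end{enumerate}
\end{thrm}

For rough data, the solutions are those of Killip and Vi\c san \cite{KV} and of Harrop-Griffiths, Killip and Vi\c san \cite{HKV}. They proved that the flows on the Schwartz class extend continuously to $H^{-1}(\R)$ for KdV, and to $H^s(\R)$, $s>-1/2$, for MKdV.

\begin{cor}
For every real $s$,
\[
F_1(s)=\inf_u F[u](s,\tfrac13),\qquad
F_2(s)=\inf_q\exp\Big[-\int_s^{+\infty}(z-s)\,q^2(z,\tfrac13)\,\d z\Big],\qquad
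p(s)=\sup_q q(s,\tfrac13),
\]
where $u$ and $q$ run over the Schwartz solutions in (a) and (b). For each such $u$, the ratio $F[u](s,\frac13)/F_1(s)$ is decreasing and log-convex in $s$.
\end{cor}
\begin{proof}
The logarithm of the ratio equals $\frac12\int_s^{\infty}(z-s)(\uh-u)\,\d z$, and $\uh-u>0$. This gives the last statement and the inequality $F[u]>F_1$. The inequalities for $F_2$ and $p$ follow from (b). All three become equalities in the limit along the sequence in (c), by dominated convergence, since $|q_n|<\qh$ and $|q_n^2-\partial_xq_n|<\uh$.
\end{proof}

\begin{rem}
In the water wave interpretation the surface elevation is proportional to $-u$. Crests can be arbitrarily high, because solitons can. Theorem \ref{main} limits the depth of troughs, independently of the disturbance that creates them. In particular, the states which a smooth boundary control can produce from rest, in any amount of time, are not dense in $L^2(0,\infty)$.

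Bounds independent of the data are classical for equations with a comparison principle. The model case is the Keller--Osserman bound for $\Delta u=f(u)$ \cite{Ke,Os}. The KdV flow, however, is reversible and does not preserve the order of solutions.
\end{rem}

\begin{rem}
It is known that the behaviour of the datum on the left matters little for the \emph{regularity} of the solution. This goes back to Kato \cite{Ka}, and Grudsky and Rybkin \cite{GR} construct solutions for essentially arbitrary behaviour at $-\infty$. Kato's weighted identity also yields non-sharp local $L^2$ bounds for MKdV which do not involve the left part of the datum, because the nonlinear term in it has a good sign. For KdV that term has no sign. The pointwise bounds that we know of depend on the datum; examples are \cite{IKT} for small data and \cite{Wr} for finite-gap solutions. We have not found the inequalities of Theorem \ref{main} in the literature. Part (c) is essentially the Painlev\'e asymptotics of \cite{AS,DVZ}, and we include a short proof of it.
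\end{rem}

\begin{rem}
The method is the following. The trace formula of Gesztesy and Simon \cite{GS} bounds a potential from above by an integral of $\arcsin|R|$, where $R$ is the reflection coefficient. This integral is conserved and can be arbitrarily large. But $R$ may be replaced by the reflection coefficient of any potential that coincides with the given one to the right of the point of observation. This is the freedom in the choice of the symbol of a Hankel operator, used for KdV in \cite{GR}. We use it to make $|R|$ smaller than a function which does not depend on the solution, while keeping the norming constants positive.
\end{rem}

The standard facts (S1)--(S5) of scattering theory, and the notation $f,K,R,T,\phi,H_\psi$, are collected in Section \ref{sectIST}. We call a function \emph{rapidly decreasing} if it is smooth and all its derivatives decay faster than any power at $+\infty$. We write $\check r(y)=\frac1{2\pi}\int_\R r(k)\e^{iky}\d k$.

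\section{Estimate of a potential through its Marchenko function}

For a function $\rho$ with values in $[0,1]$, put
\[
J[\rho]=\frac2\pi\int_0^{+\infty}\arcsin\rho(\sqrt\lambda)\,\d\lambda .
\]
The first lemma is the trace formula of \cite{GS,GHS}. We recall its proof, since we shall need it for a potential with a corner.

\begin{lemma}\label{trace}
Let $v$ be real, bounded and continuous, with $\int(1+x^2)|v|<\infty$ and $R(k)=\mathcal O(k^{-3})$. Let $-\kappa^2$ be the bottom of the spectrum of $-\partial_x^2+v$. Then there is a function $\xi$ with values in $[0,1]$ such that
\begin{equation}\label{tr}
v(0)=-2\int_{-\kappa^2}^0\xi(\lambda)\,\d\lambda-\frac2\pi\int_0^{+\infty}\arg\Big(1+R(k)\frac{f(0,k)}{\ol{f(0,k)}}\Big)\Big|_{k=\sqrt\lambda}\d\lambda .
\end{equation}
In particular, $-2\kappa^2-J[|R|]\le v(0)\le J[|R|]$.
\end{lemma}
\begin{proof}
Let $G(\lambda)$ be the kernel of $(-\partial_x^2+v-\lambda)^{-1}$ at $(0,0)$. It is a Herglotz function, so $\xi(\lambda)=\frac1\pi\arg G(\lambda+i0)$ lies in $[0,1]$. It vanishes for $\lambda<-\kappa^2$. For $\lambda=k^2$, $k>0$,
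\[
G(\lambda+i0)=\frac{i}{2k}\,Tf_-f\Big|_{x=0}=\frac{i}{2k}\,|f|^2\big(1+Rf/\ol f\,\big)\Big|_{x=0}.
\]
Let $\xi_0=\frac12\mathbf 1_{\lambda>0}$, which corresponds to $v=0$. Since $|\arg(1+w)|\le\arcsin|w|$ for $|w|<1$, the function $\xi-\xi_0$ is integrable. The exponential representation of Herglotz functions gives, for $\eta>\kappa$,
\[
\ln\big(2\eta\, G(-\eta^2)\big)=\mathrm{const}+\int\frac{\xi(\lambda)-\xi_0(\lambda)}{\lambda+\eta^2}\,\d\lambda .
\]
By the resolvent expansion, $2\eta\,G(-\eta^2)=1-v(0)/(2\eta^2)+o(\eta^{-2})$ as $\eta\to+\infty$. Hence the constant is zero and $v(0)=-2\int(\xi-\xi_0)\,\d\lambda$, which is \eqref{tr}.
\end{proof}

For $\psi\in C^1[0,\infty)$ define
\[
\|\psi\|_*=\sum_{j=0}^1\Big(\|H_{\psi^{(j)}}\|+\|\psi^{(j)}\|_{L^2(0,\infty)}+|\psi^{(j)}(0)|\Big).
\]
The inequalities $\|H_\psi\|\le\|\psi\|_{L^1}$ and $\|H_{\check r}\|\le\|r\|_\infty$, together with Plancherel's theorem, give
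\begin{equation}\label{norms}
\|\psi\|_*\le C\sup_{y\ge0}(1+y)^2\big(|\psi|+|\psi'|\big),\qquad
\|\check r\|_*\le C\sup_{k\in\R}(1+|k|)^{5/2}|r(k)| .
\end{equation}

\begin{lemma}\label{cont}
Let $v_n,v$ be rapidly decreasing potentials on $[0,\infty)$, with Marchenko functions $\phi_n,\phi$. If $\|\phi_n-\phi\|_*\to0$, then $v_n(0)\to v(0)$.
\end{lemma}
\begin{proof}
Write $\phi^x=\phi(2x+\cdot)$. The Marchenko equation \eqref{GLM} gives
\[
K(x,x)=-\phi(2x)+\langle\phi^x,(1+H_{\phi^x})^{-1}\phi^x\rangle .
\]
Differentiating at $x=0$, and putting $g=(1+H_\phi)^{-1}\phi$, we find
\[
v(0)=4\phi'(0)-8\langle\phi',g\rangle+4\langle g,H_{\phi'}g\rangle .
\]
Since $1+H_\phi$ is invertible, the right-hand side is continuous at $\phi$ in the norm $\|\cdot\|_*$.
\end{proof}

Let $\rho$ be continuous and even, with $0\le\rho\le1$ and $\rho(k)=\mathcal O(|k|^{-3})$. Denote by $\mathcal C(\rho)$ the set of functions on $[0,\infty)$ which can be written as
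\begin{equation}\label{cone}
\check r(y)+\sum_{j=1}^N c_j\e^{-\kappa_jy},\qquad y\ge0,
\end{equation}
where $r$ is continuous, $r(-k)=\ol{r(k)}$, $|r|\le\rho$, $N\ge0$ is arbitrary, and $c_j,\kappa_j>0$. This set is convex. The representation \eqref{cone} is far from unique, because it is required only for $y\ge0$.

\begin{lemma}\label{key}
Let $v$ be a rapidly decreasing potential on $[0,\infty)$, with Marchenko function $\phi$.
\begin{enumerate}
\item If $\phi$ lies in the $\|\cdot\|_*$-closure of $\mathcal C(\rho)$, then $v(0)\le J[\rho]$.
\item If $\phi$ has the form \eqref{cone} with all $\kappa_j\le\kappa$, then $v(0)\ge-2\kappa^2-J[\rho]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a function \eqref{cone}. Cut off $r$, mollify it, and multiply it by a constant slightly less than $1$. This gives $r_n\in C_c^\infty(\R)$ with
\[
r_n(-k)=\ol{r_n(k)},\qquad |r_n|<1,\qquad \sup_k(1+|k|)^{5/2}|r_n-r|\to0 .
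\]
Then $\|\check r_n-\check r\|_*\to0$ by \eqref{norms}, and $J[|r_n|]\to J[|r|]\le J[\rho]$ by dominated convergence. By (S3), $(r_n,\kappa_j,c_j)$ are the scattering data of a Schwartz potential on the line.

A diagonal choice now gives Schwartz potentials $v_n$ whose Marchenko functions converge to $\phi$ in $\|\cdot\|_*$, and whose reflection coefficients satisfy $\limsup J[|R_n|]\le J[\rho]$. In the second case their spectra lie in $[-\kappa^2,\infty)$. It remains to apply Lemma \ref{trace} to $v_n$, and then Lemma \ref{cont}.
\end{proof}

\section{Analysis of the Hastings--McLeod solution}

We use that $p>0$ and $p'<0$ on $\R$ \cite{HM}. We also use the expansion $p(s)=\sqrt{-s/2}\,(1+\frac1{8s^3}+\dots)$ as $s\to-\infty$, which may be differentiated termwise.

\begin{lemma}\label{shape}
On the whole line, $U>0$, $-\frac12<U'<0$ and $U''\ge0$.
\end{lemma}
\begin{proof}
Clearly $U>0$. Put $Y=2U+s$ and $\mu(s)=\exp(2\int_0^sp)$. From \eqref{PII},
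\[
U'=-pY,\qquad Y'=2U'+1=1-2pY,\qquad (\mu Y)'=\mu,\qquad (\mu Y')'=-2p'\mu Y .
\]
As $s\to-\infty$, the function $\mu$ decays faster than any power, so $\mu Y$ and $\mu Y'$ tend to zero. The third identity gives $Y>0$, and then the fourth gives $Y'>0$. Therefore $-\frac12<U'<0$.

Two more differentiations give $U'''=(6U+s)U'+2U$, and a third one gives
\[
(U'')''=(4U+Y)\,U''+3U'Y'.
\]
The right-hand side is negative wherever $U''<0$. Hence $U''$ has no negative local minimum. Since $U''\to0$ as $s\to\pm\infty$, we conclude that $U''\ge0$.
\end{proof}

The next lemma is a monotonicity statement of the type studied by Hartman \cite{Ha}.

\begin{lemma}\label{mono}
Let $V$ be rapidly decreasing on $[0,\infty)$, with $V'<0$ and $V''\ge0$. Then $\partial_x|f(x,k)|^2\le0$ at $x=0$, for every $k>0$.
\end{lemma}
\begin{proof}
The potentials $V_X=(V-V(X))\mathbf 1_{[0,X]}$ converge to $V$ in $L^1$ as $X\to\infty$. For fixed $k>0$, their Jost solutions converge together with the first derivative. So it is enough to treat $V_X$.

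On $[0,X]$ put $\Omega=k^2-V_X$, $M=|f|^2$ and $w=-M'$. Then $\Omega'>0$ and $\Omega''\le0$. The third order equation for products of solutions reads
\[
w''+4\Omega w=2\Omega'M .
\]
Since $f=\e^{ikx}$ for $x\ge X$ and $V_X$ is continuous, $w(X)=w'(X)=0$. Also $w''(X-0)>0$. Thus $w>0$ immediately to the left of $X$.

Suppose that $w$ has a zero in $[0,X)$, and let $x_1$ be the largest one. The function
\[
E=(w')^2+4\Omega w^2-4\Omega'Mw\qquad\mbox{satisfies}\qquad E'=8\Omega'w^2-4\Omega''Mw>0\ \mbox{ on }(x_1,X).
\]
This contradicts $E(x_1)=w'(x_1)^2\ge0=E(X)$. Hence $w(0)>0$.
\end{proof}

We now reflect $U$ about a point. For the resulting potential the upper bound of Lemma \ref{trace} is an equality.

\begin{lemma}\label{even}
Fix $x_0\in\R$. Let $\widetilde R$ and $\widetilde\phi$ be the reflection coefficient and the Marchenko function of the potential $V(x)=U(x_0+|x|)$ on the line. Then
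\begin{enumerate}
\item $\widetilde\phi(y)=-\frac12\Ai(x_0+\frac y2)$ for $y\ge0$;
\item $\widetilde R(k)=\mathcal O(k^{-3})$ and $J[|\widetilde R|]=U(x_0)$;
\item $\int_\R\widetilde\phi(y)\,\e^{\kappa y}\,\d y<0$ for every $\kappa>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $V>0$, there are no eigenvalues, and $\widetilde\phi$ is the inverse Fourier transform of $\widetilde R$.

1. For $\phi(y)=-\frac12\Ai(y/2)$, the operator $H_{\phi(2x+\cdot)}$ is unitarily equivalent to $-A_x$. By Theorem \ref{thTW} and (S2), $\phi$ is the Marchenko function of $-2(\ln F_1)''=U$ on every right half-line. The statement follows from the locality property in (S1).

2. As $V$ is even, $f_-(x,k)=f(-x,k)$. Evaluate \eqref{scat} and its derivative at $x=0$, and put $m=f_x(0,k)/f(0,k)$. For $k>0$ we have $\Im m=k/|f|^2>0$, and
\[
\widetilde R=-\frac12\Big(\frac{\ol f}{f}+\frac{\ol{f_x}}{f_x}\Big),\qquad
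|\widetilde R|=\frac{|\Re m|}{|m|},\qquad
1+\widetilde R\,\frac{f}{\ol f}=\frac{i\,\Im m}{m}.
\]
The expansion $m=ik+V(0)/(2ik)+\mathcal O(k^{-2})$ gives $\widetilde R=\mathcal O(k^{-3})$. By Lemmas \ref{shape} and \ref{mono}, $\Re m\le0$. Hence $\arg m=\frac\pi2+\arcsin|\widetilde R|$, and
\[
\arg\big(1+\widetilde Rf/\ol f\,\big)=-\arcsin|\widetilde R| .
\]
Now \eqref{tr} gives $V(0)=J[|\widetilde R|]$.

3. The function $\widetilde\phi$ is bounded, square integrable, and decays faster than any exponential at $+\infty$. So $\int\widetilde\phi(y)\e^{-iky}\d y$ is analytic for $\Im k>0$, and tends to $\widetilde R$ in $L^2$ as $\Im k\to0$. The potential $V$ also decays faster than any exponential. So \eqref{RT} continues $\widetilde R$ analytically to $\Im k>0$, continuously up to $\R\setminus\{0\}$. The two analytic functions have the same boundary values, and therefore coincide. At $k=i\kappa$ we have $f_->0$, because $V>0$. Formulas \eqref{RT} then show that $T(i\kappa)>0$ and $\widetilde R(i\kappa)<0$.
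\end{proof}

\section{Analysis on the line, and proof of (a), (b), (c)}

\subsection{Proof of (a)}

The equation, the class of data and the inequalities are invariant under $u\mapsto\ell^2u(\ell x,\ell^3t)$. So we may take $t=\frac13$. Let $(R_0,\kappa_j,c_j)$ be the scattering data of the Schwartz potential $u_0$, and let
\[
\phi_0(y)=\check R_0(y)+\sum_jc_j\e^{-\kappa_jy},\qquad y\in\R .
\]
Since $u_0=0$ on $[0,\infty)$, we have $\phi_0(y)=0$ for $y\ge0$, by (S1).

Convolution with $\frac12\Ai(\cdot/2)$ multiplies the Fourier transform by $\e^{8ik^3/3}$, and multiplies $\e^{-\kappa_jy}$ by $\e^{8\kappa_j^3/3}$. By (S4), the Marchenko function of $u(x_0+\cdot,\frac13)$ is therefore
\[
\psi(y)=\int_\R\tfrac12\Ai\big(x_0+\tfrac w2\big)\,\phi_0(y-w)\,\d w .
\]
If $y\ge0$, only the values $w\ge0$ contribute. By part 1 of Lemma \ref{even} we may then replace the Airy factor by $-\widetilde\phi(w)$ on the whole line. This gives
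\[
\psi(y)=\big(-\widetilde RR_0\big)^{\vee}(y)+\sum_j\widetilde c_j\,\e^{-\kappa_jy},\quad y\ge0,
\qquad \widetilde c_j=-c_j\int_\R\widetilde\phi(w)\,\e^{\kappa_jw}\d w .
\]
By part 3 of the same lemma, $\widetilde c_j>0$. Hence $\psi\in\mathcal C(\rho)$ with $\rho=|\widetilde RR_0|$. Since $|R_0(k)|<1$ for $k\ne0$, and $J[|\widetilde R|]=U(x_0)>0$, we have $J[\rho]<U(x_0)$. Lemma \ref{key} gives
\[
-2\kappa^2-U(x_0)<u(x_0,\tfrac13)<U(x_0).
\]

A real element of $H^{-1}(\R)$ supported in $(-\infty,0]$ is a limit in $H^{-1}$ of real functions from $C_c^\infty(-\infty,0)$: shift it to the left, mollify, and cut off. By \cite{KV} the solutions converge in $H^{-1}$ at every time, and the upper bound passes to the limit. This proves (a).

\subsection{Proof of (b)}

\begin{lemma}\label{ric}
Let $q$ be rapidly decreasing on $[x,\infty)$. Let $Q$ be smooth and positive there, with a finite limit at $+\infty$. If $D=(Q^2-Q')-(q^2-q')$ is positive, then
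\[
Q(x)-q(x)=\int_x^{+\infty}D(z)\exp\Big(-\int_x^z(Q+q)\Big)\d z>0 .
\]
\end{lemma}
\begin{proof}
The integrand is the $z$-derivative of $(q-Q)(z)\exp(-\int_x^z(Q+q))$. Both factors of this product are bounded. If $Q\to0$ the first one tends to zero, and otherwise the second one does.
\end{proof}

Apply (a) to the two KdV solutions $q^2\mp q_x$. We get $q^2+|q_x|<\uh=\qh^2-\partial_x\qh$. Lemma \ref{ric}, applied to $q$ and to $-q$ with $Q=\qh$, gives $|q|<\qh$. The statement for $L^2$ data follows by approximation and \cite{HKV}. This proves (b).

\subsection{Proof of (c)}

Let $q_0\in C_c^\infty(-\infty,0)$, $I=\int q_0$, and $u_0=q_0^2-q_0'$. The operator $-\partial_x^2+u_0=(\partial_x+q_0)^*(\partial_x+q_0)$ has no eigenvalues. Its Jost solution $f(x,0)=\exp\int_x^\infty q_0$ is bounded, so $T(0)\ne0$ by (S5). At $k=0$, relation \eqref{scat} gives $T(0)=\e^I(1+R_0(0))$. Together with $T(0)^2+R_0(0)^2=1$, this gives
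\[
R_0(0)=-\tanh I .
\]
Since $\check R_0$ vanishes for $y\ge0$, the function $R_0$ is analytic in the upper half-plane, continuous in its closure, and bounded there by $1$. Replacing $q_0(x)$ by $\ell q_0(\ell x)$ replaces $R_0(k)$ by $R_0(k/\ell)$. Taking first $I$ and then $\ell$ large, we obtain solutions $q_n$ and $u_n=q_n^2-\partial_xq_n$ whose initial reflection coefficients $R_n$ tend to $-1$ locally uniformly in $\Im k\ge0$.

For $t>0$ the Marchenko function of $u_n$ equals
\[
\phi_n(y,t)=\frac1{2\pi}\int_{\R+i}R_n(k)\,\e^{iky+8ik^3t}\,\d k ,
\]
and $\e^{8ik^3t}$ has Gaussian decay on this line. With $-1$ in place of $R_n$, the integral equals $-(24t)^{-1/3}\Ai(y/(24t)^{1/3})$, which is the Marchenko function of $\uh(\cdot,t)$. By dominated convergence, the difference and its $y$-derivative are $o(1)\,\e^{-y}$. By \eqref{norms} and Lemma \ref{cont}, $u_n(x,t)\to\uh(x,t)$ for every $x$.

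Finally, $\qh+q_n>0$ and $|u_n|<\uh$. Lemma \ref{ric} and dominated convergence give
\[
0<\qh(x,t)-q_n(x,t)\le\int_x^{+\infty}(\uh-u_n)\,\d z\to0 .
\]
This proves (c).

\section{Analysis on the half-line, and proof of (d)}

Solutions from rest are rapidly decreasing, uniformly in $t$, by Kato's argument \cite{Ka}. Indeed, let $\chi=\e^x/(1+\varepsilon\e^x)$, so that $0\le\chi'\le\chi$ and $|\chi'''|\le\chi$. Then
\[
\frac{\d}{\d t}\int_0^\infty\chi u^2\,\d x=\int_0^\infty\big((c\chi'+\chi''')u^2-3\chi'u_x^2-4\chi'u^3\big)\d x+\mathcal O(1),
\]
where the last term comes from $x=0$ and is bounded uniformly in $\varepsilon$. As $u$ is bounded, Gronwall's inequality bounds $\int\e^xu^2$. Interpolation with the $H^m$ norms gives exponential decay of all derivatives. The same argument applies to $q$.

All $t$-derivatives of a solution from rest vanish at $t=0$, by the equation. So it remains smooth when extended by zero to $t<0$.

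\subsection{The linear equation for the Marchenko function}

The scattering data have no simple evolution in the presence of a boundary. The Marchenko function on the half-line does have one, by the usual dressing argument.

\begin{lemma}\label{lin}
Let $u$ be a smooth solution of \eqref{KdV} with $c=0$ for $x\ge0$, rapidly decreasing locally uniformly in $t$. Then its Marchenko function satisfies
\begin{equation}\label{airy}
\phi_t+8\phi_{yyy}=0,\qquad y\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $L=-\partial_x^2+u$ and $B=-4\partial_x^3+6u\partial_x+3u_x$, so that $L_t=[B,L]$ for $x\ge0$. For real $k$, the function $f_t-Bf+4ik^3f$ is annihilated by $L-k^2$ and tends to zero at $+\infty$. Hence it vanishes.

Let $\mathcal Kg(x)=g(x)+\int_x^\infty K(x,z)g(z)\,\d z$, so that $f=\mathcal K\e^{ik\cdot}$. Writing a rapidly decreasing $g(z,t)$ as a Fourier integral, we obtain
\begin{equation}\label{dress}
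(\partial_t-B)\,\mathcal Kg=\mathcal K\,(\partial_t+4\partial^3)g .
\end{equation}
Taking $g$ supported to the right of $x$, we see that $(\partial_t-B+4\partial_y^3)K(x,y)=0$ for $y>x$, where $B$ acts in $x$.

Equation \eqref{GLM} says that $K(x,y)=-\mathcal K[\phi(\cdot+y)](x)$. Apply $\partial_t-B+4\partial_y^3$ to it and use \eqref{dress}. We find
\[
\mathcal K\big[(\phi_t+8\phi_{yyy})(\cdot+y)\big](x)=0,\qquad y\ge x\ge0 .
\]
For $y=x$ this is the homogeneous form of the Volterra equation \eqref{Volt}, which has only the trivial bounded solution.
\end{proof}

\subsection{A mean value formula}

Put
\[
P(z)=1+2z+2z^2+z^3=(1+z)(1+z+z^2).
\]
The zeros of $P$ lie in $\Re z<0$, and $|P(ik)|^2=1+k^6$ for real $k$. This choice is dictated by the expected barrier: $1/P(-ikx)$ is the reflection coefficient of the even potential $2/(x+|\cdot|)^2$, so it plays the role of $\widetilde R$. For $x>0$, let $b_x$ be the real, exponentially decaying function on $[0,\infty)$ such that
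\[
\int_0^\infty b_x(w)\,\e^{-\kappa w}\d w=\frac1{P(\kappa x)},\qquad\Re\kappa\ge0 .
\]

\begin{lemma}\label{prob}
There is a probability measure $\Pi$ on $[0,\infty)$ such that
\begin{equation}\label{Pi}
\int\e^{-z^3\sigma}\,\Pi(\d\sigma)=P(z)\,\e^{-2z},\qquad|\arg z|<\pi/6 .
\end{equation}
The function $\theta(\tau)=\Pi([0,8\tau])$, $\tau>0$, satisfies $\theta(\tau)<1$ and $\theta(\tau)\le P(z)\,\e^{-4z/3}$ with $z=(12\tau)^{-1/2}$.
\end{lemma}
\begin{proof}
For $\zeta>0$ let $h(\zeta)=P(z)\e^{-2z}$ with $z=\zeta^{1/3}$. Since $P'-2P=-z^2(1+2z)$, we have
\[
h'(\zeta)=-\tfrac13(1+2z)\,\e^{-2z},\qquad h''(\zeta)=\tfrac49\,\zeta^{-1/3}\,\e^{-2\zeta^{1/3}} .
\]
Thus $h>0$, $h'<0$, and $h''$ is a product of two completely monotone functions. So $h$ is completely monotone, with $h(0+)=1$. Bernstein's theorem and analytic continuation give \eqref{Pi}.

As $h''(0+)=\infty$, the support of $\Pi$ is unbounded, and $\theta<1$. Markov's inequality gives $\theta(\tau)\le\e^{8\tau z^3}P(z)\e^{-2z}$ for all $z>0$. Take $z=(12\tau)^{-1/2}$.
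\end{proof}

\begin{lemma}\label{mean}
Let $\phi$ be a smooth solution of \eqref{airy} for $t\le t_*$, rapidly decreasing locally uniformly in $t$. Suppose that for $t\le0$ it equals a finite sum $\sum c_j\e^{8\kappa_j^3t-\kappa_jy}$ with $\kappa_j>0$. Then for $x>0$, $y\ge0$ and $t\le t_*$,
\begin{equation}\label{mv}
\phi(2x+y,t)=\int\Big[\int_0^\infty b_x(w)\,\phi\Big(y+w,\,t-\frac{x^3\sigma}8\Big)\d w\Big]\Pi(\d\sigma).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{Pi} with $z=\kappa x$, the formula holds for each exponential $\e^{8\kappa^3t-\kappa y}$ with $|\arg\kappa|<\pi/6$. Subtracting the finite sum, we may assume that $\phi=0$ for $t\le0$.

Extend $\phi(0,t)$ to a smooth function of $t$ with compact support in $[0,\infty)$, and let $g(\zeta)$ be its Laplace transform. As in \cite{BSZ}, put
\[
\phi^*(y,t)=\frac1{2\pi i}\int_{\Re\zeta=1}g(\zeta)\,\e^{\zeta t-\zeta^{1/3}y/2}\,\d\zeta .
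\]
The function $g$ decays faster than any power in $\Re\zeta\ge1$. Hence $\phi^*$ is a smooth solution of \eqref{airy} which decays exponentially in $y$. It vanishes for $t\le0$, as one sees by moving the contour to the right. The difference $d=\phi-\phi^*$ vanishes at $y=0$, so
\[
\frac{\d}{\d t}\int_0^\infty d^2\,\d y=-8\,d_y(0,t)^2\le0 .
\]
Therefore $\phi=\phi^*$ for $t\le t_*$. This function is a superposition of the exponentials above, and \eqref{mv} follows by Fubini's theorem.
\end{proof}

\subsection{The case $c=0$}

By a multi-soliton solution we mean a Schwartz solution of \eqref{KdV} with $c=0$ whose reflection coefficient vanishes. The zero solution is included.

\begin{lemma}\label{KO}
Let $u$ be as in Lemma \ref{lin} for $t\le t_*$, and let it coincide with a multi-soliton solution for $t\le0$. Then
\[
u(x,t)\le\frac2{x^2}\,\theta\Big(\frac t{x^3}\Big),\qquad x>0,\ 0<t\le t_* .
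\]
\end{lemma}
\begin{proof}
Fix $x$ and $t$, and put $\rho(k)=(1+k^6x^6)^{-1/2}$ and $\theta=\theta(t/x^3)$. By Lemmas \ref{lin} and \ref{mean}, the Marchenko function of $u(x+\cdot,t)$ equals $\int\psi_\sigma\,\Pi(\d\sigma)$, where $\psi_\sigma(y)$ is the inner integral in \eqref{mv}.

Fix $\sigma$, and extend $u(\cdot,t-x^3\sigma/8)$ to a Schwartz potential on the line. If $(R,\kappa_j,c_j)$ are its scattering data, then
\[
\psi_\sigma(y)=\Big(\frac{R(k)}{P(-ikx)}\Big)^{\vee}(y)+\sum_j\frac{c_j}{P(\kappa_jx)}\,\e^{-\kappa_jy},\qquad y\ge0 .
\]
As $|R|\le1$ and $P(\kappa_jx)>0$, we get $\psi_\sigma\in\mathcal C(\rho)$. For $\sigma>8t/x^3$ we can take the multi-soliton extension, and then $\psi_\sigma\in\mathcal C(0)$.

By \eqref{norms}, the map $\sigma\mapsto\psi_\sigma$ is bounded and continuous in $\|\cdot\|_*$. So the integral is a limit of finite convex combinations of the $\psi_\sigma$, in which the values $\sigma\le8t/x^3$ carry total weight $\theta$. These combinations belong to $\mathcal C(\theta\rho)$. Lemma \ref{key} and the convexity of $\arcsin$ give $u(x,t)\le J[\theta\rho]\le\theta J[\rho]$. Finally,
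\[
J[\rho]=\frac2{\pi x^2}\int_0^\infty\arctan(\lambda^{-3/2})\,\d\lambda
=\frac3{\pi x^2}\int_0^\infty\frac{\lambda^{3/2}}{1+\lambda^3}\,\d\lambda=\frac2{x^2}.\qedhere
\]
\end{proof}

\subsection{The case $c>0$, and end of the proof of (d)}

If $u$ solves \eqref{KdV}, then $u-c/6$ solves the same equation with $c=0$. We shall approximate the constant $-c/6$ by multi-soliton solutions. We use the classical fact that \eqref{KdV} on the line, with a Schwartz datum and a smooth Schwartz-valued forcing term, has a global Schwartz solution (\cite{BS}, together with the weighted estimates of \cite{Ka}).

\begin{lemma}\label{stab}
Let $Z$ and $E$ be smooth functions of $t\in[t_0,t_1]$ with values in the real Schwartz class. Suppose that $Z_t+cZ_x-6ZZ_x+Z_{xxx}=E$ for $x\ge0$. Then there is a function $v$ of the same class which solves \eqref{KdV} for $x\ge0$ and satisfies
\[
\|v(t)-Z(t)\|_{L^2(\R)}\le\e^{3(t_1-t_0)\|Z_x\|_\infty}\int_{t_0}^t\|E(t')\|_{L^2(\R)}\,\d t' .
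\]
\end{lemma}
\begin{proof}
Let $v$ solve \eqref{KdV} on the line with $v(t_0)=Z(t_0)$ and with the forcing term $Z_t+cZ_x-6ZZ_x+Z_{xxx}-E$. This term vanishes for $x\ge0$. The difference $d=v-Z$ satisfies
\[
d_t+cd_x-6(Zd)_x-6dd_x+d_{xxx}=-E .
\]
Hence $\frac12\frac{\d}{\d t}\int d^2=3\int Z_xd^2-\int Ed$, and Gronwall's inequality applies.
\end{proof}

Let $c=6a^2>0$, and let $u$ be a solution from rest. Extend it smoothly to $x<0$, so that it vanishes for $x\le-1$ and for $t\le0$. Put $\varepsilon=a/n$. Let $W_n$ be the multi-soliton solution with the reflectionless datum
\[
W_n(x,0)=-n(n+1)\,\varepsilon^2\cosh^{-2}(\varepsilon x).
\]
Then $W_n(x,t)=w_n(\varepsilon x,\varepsilon t)$, where $w_n$ solves $w_t-6ww_x+\varepsilon^2w_{xxx}=0$ with datum $-a^2(1+\frac1n)\cosh^{-2}x$. The dispersive term does not enter the $H^4$ energy estimate. So $w_n$ is bounded in $H^4$, uniformly in $n$, on a fixed time interval around $0$. It follows that for large $n$ and $-1\le t\le t_*$,
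\[
|\partial_xW_n|+|\partial_tW_n|\le\frac Cn,\qquad|W_n+a^2|\le\frac{C(1+|x|)}n .
\]

For $x\ge0$, the function $Z=W_n+u$ satisfies
\[
Z_t-6ZZ_x+Z_{xxx}=E,\qquad E=-6\big((W_n+a^2)u\big)_x .
\]
Here $E=0$ for $t\le0$, and $\|E\|_{L^2}=\mathcal O(1/n)$. Apply Lemma \ref{stab} with $c=0$ on $[-1,t_*]$. We obtain solutions $v_n$ on $x\ge0$ which equal $W_n$ for $t\le0$, and which converge to $u-a^2$ in $L^2_{loc}$ at each time. Lemma \ref{KO} applies to $v_n$, and in the limit
\begin{equation}\label{final}
u(x,t)\le\frac c6+\frac2{x^2}\,\theta\Big(\frac t{x^3}\Big).
\end{equation}
For $c=0$ this is Lemma \ref{KO} itself. Both KdV bounds in (d) follow from \eqref{final} and Lemma \ref{prob}.

If $q$ is a solution from rest of \eqref{MKdV}, then $q^2\mp q_x$ are solutions from rest of \eqref{KdV}. The function $Q=a+\frac1{x(1+ax)}$ satisfies $Q^2-Q'=a^2+2/x^2$. Lemma \ref{ric}, applied to $\pm q$, gives $|q|<Q$. This proves (d).

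\section{A Painlev\'e solution with a pole, and proof of (e)}

For $s\ge0$ the right-hand side of $p''=sp+2p^3$ is increasing in $p$, so this equation obeys the comparison principle. The function $0$ is a solution, while $1/s$ and the positive multiples of $\Ai$ are supersolutions. Hence there is a decaying solution $p_n\ge0$ on $[0,\infty)$ with $p_n(0)=n$. It increases with $n$, and
\[
p_n(s)\le\frac1s\quad\mbox{for } s>0,\qquad p_n(s)\le\frac{\Ai(s)}{\Ai(1)}\quad\mbox{for } s\ge1 .
\]
The limit $p_*=\lim p_n$ solves the equation on $(0,\infty)$, is rapidly decreasing, and is unbounded near $0$. Solutions of Painlev\'e II are meromorphic, with simple poles of residue $\pm1$. So $p_*$ has a simple pole of residue $1$ at the origin.

Let first $c=0$. For $\varepsilon>0$ the functions
\[
q_\varepsilon(x,t)=\frac1{(3t)^{1/3}}\,p_*\Big(\frac{x+\varepsilon}{(3t)^{1/3}}\Big),\qquad u_\varepsilon=q_\varepsilon^2-\partial_xq_\varepsilon
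\]
are solutions from rest. As $t\to+\infty$ they tend to $1/(x+\varepsilon)$ and $2/(x+\varepsilon)^2$, locally uniformly in $x\ge0$. Letting $\varepsilon\to0$ proves (e) for $c=0$.

Now let $c>0$. The function $W(x,t)=\uh(x+1-ct,t)$, restricted to $x\ge0$, is a solution from rest of \eqref{KdV}. Since $U(s)\sim-s/2$ as $s\to-\infty$, we have $W(0,t)\to c/6$ as $t\to+\infty$. By Lemma \ref{shape}, $|W_x|\le1/(6t)$.

Fix $\varepsilon$ and $t_*$. Extend $u_\varepsilon$ smoothly from $x\ge0$ so that it vanishes for $x\le-1$ and for $t\le0$. Let $\chi$ be smooth, with $\chi=0$ for $x\le-2$ and $\chi=1$ for $x\ge-1$. For large $\tau$, apply Lemma \ref{stab} on $[\tau-1,\tau+t_*]$ to
\[
Z=\chi W+u_\varepsilon(x,t-\tau),\qquad E=-6\Big(\big(W-\tfrac c6\big)\,u_\varepsilon(x,t-\tau)\Big)_x .
\]
The resulting solution equals $W$ for $x\ge0$, $t\le\tau$. Continued by $W$ back to $t=0$, it is a solution from rest. As $\tau\to\infty$, the norm $\|Z_x\|_\infty$ stays bounded and $\sup_t\|E\|_{L^2}\to0$. So the state at time $\tau+t_*$ converges in $L^2_{loc}$ to $c/6+u_\varepsilon(\cdot,t_*)$. Let $t_*\to\infty$ and $\varepsilon\to0$, and take a diagonal sequence. This proves (e).

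\section{One-pager on the Marchenko equation}\label{sectIST}

The facts below are classical; see \cite[Chapters 3, 4]{Ma} and \cite{DT}. Let $v$ be real and continuous, with $\int(1+x^2)|v|<\infty$. The equation $-f''+vf=k^2f$ has the Jost solutions $f_-(x,k)\sim\e^{-ikx}$ as $x\to-\infty$, and
\[
f(x,k)=\e^{ikx}+\int_x^{+\infty}K(x,y)\,\e^{iky}\,\d y,\qquad K(x,x)=\frac12\int_x^{+\infty}v .
\]
The transmission and reflection coefficients are defined by
\begin{equation}\label{scat}
T(k)f_-(x,k)=\ol{f(x,k)}+R(k)f(x,k),\qquad k\in\R .
\end{equation}
They are continuous, $R(-k)=\ol{R(k)}$, $T(-k)=\ol{T(k)}$, $|R|^2+|T|^2=1$, and $|R(k)|<1$ for $k\ne0$. Moreover,
\begin{equation}\label{RT}
\frac1{T}=1-\frac1{2ik}\int_\R\e^{ikx}vf_-\,\d x,\qquad\frac RT=\frac1{2ik}\int_\R\e^{-ikx}vf_-\,\d x .
\end{equation}
There are finitely many eigenvalues $-\kappa_j^2$, with norming constants $c_j=\|f(\cdot,i\kappa_j)\|_{L^2}^{-2}$. The \emph{Marchenko function} of $v$ is
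\[
\phi(y)=\check R(y)+\sum_jc_j\e^{-\kappa_jy}.
\]
The Marchenko function of $v(x_0+\cdot)$ is $\phi(2x_0+\cdot)$. We denote by $H_\psi$ the operator on $L^2(0,\infty)$ with kernel $\psi(y+z)$.

\medskip\noindent\textbf{(S1)} The operators $1+H_{\phi(2x+\cdot)}$ are invertible, and
\begin{equation}\label{GLM}
K(x,y)+\phi(x+y)+\int_x^{+\infty}K(x,z)\,\phi(z+y)\,\d z=0,\qquad y\ge x .
\end{equation}
For $y=x$ this is a Volterra equation for $\phi$,
\begin{equation}\label{Volt}
\phi(2x)+2\int_x^{+\infty}K(x,2w-x)\,\phi(2w)\,\d w=-K(x,x).
\end{equation}
For $x\ge x_0$ its kernel is bounded by $C\int_w^\infty|v|$, so it has exactly one bounded solution. Since $K(x,\cdot)$ depends only on $v|_{[x,\infty)}$, we get \emph{locality}: $\phi|_{[2x_0,\infty)}$ depends only on $v|_{[x_0,\infty)}$. This defines the Marchenko function of a potential given on a half-line. If $v$ is rapidly decreasing there and depends smoothly on a parameter, then the same holds for $K$ and $\phi$, as one sees by differentiating their Volterra equations.

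\medskip\noindent\textbf{(S2)} Let $\phi$ be real and rapidly decreasing, and let $1+H_{\phi(2x+\cdot)}$ be invertible for all $x\ge x_0$. Then $\phi|_{[2x_0,\infty)}$ is the Marchenko function of the potential given by Dyson's formula \cite{Dy},
\[
v(x)=-2\,\partial_x^2\ln\det\big(1+H_{\phi(2x+\cdot)}\big),\qquad x\ge x_0 .
\]

\medskip\noindent\textbf{(S3)} Let $r\in C_c^\infty(\R)$ satisfy $r(-k)=\ol{r(k)}$ and $|r|<1$. Take finitely many distinct $\kappa_j>0$ and any $c_j>0$. Then $(r,\kappa_j,c_j)$ are the scattering data of a real Schwartz potential.

\medskip\noindent\textbf{(S4)} For a Schwartz potential, $R$ is a Schwartz function. Under the flow \eqref{KdV} with $c=0$, the $\kappa_j$ are constant, $R(k,t)=R(k,0)\e^{8ik^3t}$, and $c_j(t)=c_j(0)\e^{8\kappa_j^3t}$.

\medskip\noindent\textbf{(S5)} If $f(\cdot,0)$ is bounded on $\R$, then $T(0)\ne0$.

\end{document}
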